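# A SHORT PROOF OF THE BOUNDED CONVERGENCE OF CONVEX COMPOSED FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir, Benabbou and Benkenza showed that composing cone-convex mappings with nondecreasing convex functions preserves bounded (Attouch-Wets) convergence, under a qualification condition and a uniform boundedness condition. We give a direct proof in Banach spaces, the setting their argument requires, with the composed function equal to $+\infty$ outside the domain of the inner mapping. The proof uses only Baire's theorem and one geometric series, and it yields a linear rate. Examples show that the statement fails in general normed spaces, and that it can fail for a constant outer limit under the original convention for the value at infinity.

**Résumé.** Nous démontrons directement, dans les espaces de Banach, le théorème de Laghdir, Benabbou et Benkenza sur la convergence d'Attouch-Wets des fonctions convexes composées, sous leurs hypothèses de qualification et de bornitude et avec la convention $g(+\infty)=+\infty$. La preuve n'utilise que le théorème de Baire et une série géométrique. Des exemples précisent le rôle de la complétude et de cette convention.

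## INTRODUCTION.

Let $X$ and $Y$ be Banach spaces, with $Y$ preordered by a closed convex cone. Consider convex mappings $h_n:X\to Y\cup\{+\infty\}$ and nondecreasing convex functions $g_n:Y\to\mathbb R\cup\{+\infty\}$ whose epigraphs are closed and converge boundedly to those of $h$ and $g$. The main result of [5], Theorem 2.6 there, gives the bounded convergence of $(g_n\circ h_n)_n$ to $g\circ h$ when $Y=\mathbb R_+[\operatorname{dom}g-\operatorname{Im}h]$ and the inner mappings are uniformly bounded on bounded parts of their domains. Our purpose is to prove this theorem from first principles.

The proof in [5] reduces the question to the theorem of Penot and Zălinescu [8] on the bounded convergence of sums, which carries the difficulty. Related stability results are in [1], [3], [7] and, in finite dimension, [6]. The usual route to such results has several stages. The Robinson-Ursescu theorem [10], [11] gives an openness property of the limit data, and a cancellation argument [9] transfers it to the approximating data. One then derives an error bound, the convergence of intersections, and finally the convergence of sums.

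We need none of these intermediate statements. We shrink a bounded piece of the limit set toward the point to be approximated, move it into the perturbed set, and sum one series there. The same argument gives both halves of the convergence. The ingredients are classical. Our two lemmas are the two halves of Banach's proof of the open mapping theorem, in the convex form underlying [10], [11]; for convex series see [4]. Shrinking by convexity is the device behind Robinson's error bound [10], and the lifting to a product space is adapted from [5]. Our contribution is the shorter arrangement.

The statement in [5] needs two corrections. First, it is announced for normed spaces, although its proof applies a Banach space theorem in $X\times Y$. It can fail when either space is incomplete. Second, the convention $g(+\infty)=\sup g$ of [5] can make it fail when $g$ is constant. We use $g(+\infty)=+\infty$, as the proof in [5] tacitly does; this changes nothing when $g$ is not constant. Both points are settled in Section 3.

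## 1. NOTATION AND BACKGROUND.

All spaces are real, products carry the max norm, and $\mathbb B_X$ is the open unit ball of $X$. For subsets $A,B$ of a normed space $X$ and $\rho>0$, put

$$e_\rho(A,B):=\sup_{a\in A\cap\rho\mathbb B_X}d(a,B),\qquad d_\rho(A,B):=\max\big(e_\rho(A,B),e_\rho(B,A)\big),$$

where an empty supremum is $0$. A sequence $(A_n)_n$ *b-converges* to $A$ if $d_\rho(A_n,A)\to0$ for every $\rho>0$ (see [2]). A sequence of functions b-converges when the epigraphs do. The indicator function of $A$ is $\delta_A$.

A closed convex cone $Y_+\subset Y$ defines the preorder $y\le_Y z\iff z-y\in Y_+$, and a greatest element $+\infty$ is adjoined to $Y$. For $h:X\to Y\cup\{+\infty\}$ we write

$$\operatorname{dom}h:=h^{-1}(Y),\qquad \operatorname{Im}h:=h(\operatorname{dom}h),\qquad \operatorname{Epi}h:=\{(x,y)\in\operatorname{dom}h\times Y:h(x)\le_Y y\}.$$

The mapping $h$ is *proper* if $\operatorname{dom}h\ne\emptyset$. It is *$Y_+$-convex* if it satisfies the convexity inequality for $\le_Y$, and then $\operatorname{Epi}h$ is convex. As in [5, Definition 2.1], b-convergence of such mappings means that their epigraphs are closed and b-converge.

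A function $g:Y\to\mathbb R\cup\{+\infty\}$ is *$Y_+$-nondecreasing* if $y\le_Y z$ implies $g(y)\le g(z)$. The function $g\circ h$ equals $g(h(x))$ on $\operatorname{dom}h$ and $+\infty$ elsewhere.

## 2. BOUNDED CONVERGENCE OF THE COMPOSED FUNCTIONS.

In the two lemmas, $L:Z\to Y$ is a continuous linear operator between normed spaces.

**Lemma 2.1.** *Let $Y$ be complete, and let $C\subset Z$ be a convex set that meets $\ker L$ and satisfies $Y=\mathbb R_+L(C)$. Then there are $M,\gamma>0$ such that $\gamma\mathbb B_Y\subset\overline{L(C\cap M\mathbb B_Z)}$.*

*Proof.* Take $c\in C\cap\ker L$ and $M>\|c\|$, and let $K$ be the closed convex set $\overline{L(C\cap M\mathbb B_Z)}$. For $b\in C$ and all small $t\ge0$ we have $tLb=L(c+t(b-c))\in K$. Hence the integer multiples of $K\cap(-K)$ cover $Y$. By Baire's theorem $K\cap(-K)$ has an interior point. Being convex and symmetric, it contains a ball centred at $0$. □

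**Lemma 2.2.** *Let $Z$ be complete, and let $D\subset Z$ be closed, bounded and convex. If $2s\mathbb B_Y\subset L(D)+s\mathbb B_Y$ for some $s>0$, then $D$ meets $\ker L$.*

*Proof.* Starting from $v_0:=0$, choose inductively $q_k\in D$ such that $v_k:=2(v_{k-1}-Lq_k)\in2s\mathbb B_Y$. The series $q:=\sum_{k\ge1}2^{-k}q_k$ converges, and $q\in D$ because $D$ is closed and convex. By telescoping, $\sum_{k=1}^m2^{-k}Lq_k=-2^{-m-1}v_m\to0$, so $Lq=0$. □

We can now prove the main result. For $R>0$ set

$$\Delta_n(R):=\max\big(d_R(\operatorname{Epi}h_n,\operatorname{Epi}h),\ d_R(\operatorname{Epi}g_n,\operatorname{Epi}g)\big).$$

**Theorem 2.3.** *Let $X$ and $Y$ be Banach spaces. Let $g,g_n:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $h,h_n:X\to Y\cup\{+\infty\}$ be proper and $Y_+$-convex with closed epigraphs, and let $g\circ h$ be proper. Suppose that $(g_n)_n$ b-converges to $g$, that $(h_n)_n$ b-converges to $h$, and that*

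*(i) $Y=\mathbb R_+[\operatorname{dom}g-\operatorname{Im}h]$;*

*(ii) $\forall\rho>0,\ \exists\rho'>0:\ h(\rho\mathbb B_X\cap\operatorname{dom}h)\subset\rho'\mathbb B_Y$;*

*(iii) $\forall\rho>0,\ \exists N\in\mathbb N,\ \exists\rho'>0:\ h_n(\rho\mathbb B_X\cap\operatorname{dom}h_n)\subset\rho'\mathbb B_Y$ for all $n\ge N$;*

*(iv) $g$ and all $g_n$ are $Y_+$-nondecreasing.*

*Then $(g_n\circ h_n)_n$ b-converges to $g\circ h$. More precisely, for each $\rho>0$ there are $R,\kappa>0$ such that, for all large $n$,*

$$d_\rho\big(\operatorname{Epi}(g_n\circ h_n),\operatorname{Epi}(g\circ h)\big)\le\kappa\,\Delta_n(R).$$

*Proof.* Write $g_\infty:=g$ and $h_\infty:=h$. For $n\le\infty$ put $E_n:=\operatorname{Epi}(g_n\circ h_n)$ and

$$C_n:=\operatorname{Epi}h_n\times\operatorname{Epi}g_n\subset Z:=X\times Y\times Y\times\mathbb R,\qquad L(x,y,z,r):=z-y.$$

The sets $C_n$ are closed and convex, $\|L\|\le2$, and $d_R(C_n,C_\infty)\le\Delta_n(R)$ for every $R$. Each $(x,r)\in E_n$ lifts to the point $(x,h_n(x),h_n(x),r)$ of $C_n\cap\ker L$. Conversely, if $(x,y,y,r)\in C_n$, then $g_n(h_n(x))\le g_n(y)\le r$ by (iv), so $(x,r)\in E_n$.

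Since $g\circ h$ is proper, $C_\infty$ meets $\ker L$. Since $L(C_\infty)\supset\operatorname{dom}g-\operatorname{Im}h$, condition (i) and Lemma 2.1 give $M,\gamma>0$ with

$$\gamma\mathbb B_Y\subset\overline{L(C_\infty\cap M\mathbb B_Z)}.\tag{2.1}$$

Fix $\rho>0$. By (ii) and (iii) there are $R\ge M$ and $N$ such that, for $N\le n\le\infty$, the lifts of all points of $E_n\cap\rho\mathbb B_{X\times\mathbb R}$ lie in $R\mathbb B_Z$. Take any finite $n\ge N$ with $\Delta_n(R)<\gamma/6$ and any $\eta$ with $\Delta_n(R)<\eta\le\gamma/6$. Put $t:=6\eta/\gamma\le1$.

Let $(i,j)$ be either $(n,\infty)$ or $(\infty,n)$. Let $(x,r)\in E_i\cap\rho\mathbb B_{X\times\mathbb R}$, call $p$ its lift, and set

$$D:=\{q\in C_j:\|q-p\|\le2tR+\eta\}.$$

We claim that

$$6\eta\mathbb B_Y\subset L(D)+3\eta\mathbb B_Y.\tag{2.2}$$

Let $v\in6\eta\mathbb B_Y$. Then $v/t\in\gamma\mathbb B_Y$, so (2.1) gives $a\in C_\infty\cap R\mathbb B_Z$ with $\|v-tLa\|<\eta$. Both $p$ and $a$ lie in $(C_n\cup C_\infty)\cap R\mathbb B_Z$, so both are at distance less than $\eta$ from $C_j$. As $C_j$ is convex, the same holds for

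$$w:=p+t(a-p).$$

Choose $q\in C_j$ with $\|q-w\|<\eta$. Then $q\in D$, because $\|w-p\|\le2tR$. Moreover $Lw=tLa$, because $Lp=0$. Hence $\|v-Lq\|<\eta+2\eta$, which proves (2.2).

By Lemma 2.2, $D$ contains a point $(x',y',y',r')$ of $\ker L$. Then $(x',r')\in E_j$, and therefore

$$d\big((x,r),E_j\big)\le2tR+\eta=(1+12R/\gamma)\,\eta.$$

This holds for both choices of $(i,j)$. Letting $\eta$ decrease to $\Delta_n(R)$, we obtain $d_\rho(E_n,E_\infty)\le(1+12R/\gamma)\Delta_n(R)$, which tends to $0$. □

**Remark 2.4.** (1) In [5] the inner mappings are also assumed to be sequentially lower semicontinuous, and every $g_n\circ h_n$ is assumed to be proper. We have used neither assumption.

(2) If $Y$ is finite dimensional, the theorem holds for every normed space $X$. Indeed, the completeness of $X$ serves only in Lemma 2.2, which in this case needs no completeness. If $0\notin L(D)$, some linear form of norm one is nonpositive on the convex set $L(D)$. Taking its supremum on both sides of $2s\mathbb B_Y\subset L(D)+s\mathbb B_Y$ gives $2s\le s$, a contradiction.

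## 3. COMPLETENESS AND THE VALUE AT INFINITY.

We first show that neither completeness assumption can be omitted from Theorem 2.3, even under the additional hypotheses of [5].

**Example 3.1.** Let $T:X\to Y$ be a continuous linear bijection with unbounded inverse, and choose $u_n\in X$ with $\|u_n\|=1$ and $Tu_n\to0$. Take

$$Y_+:=\{0\},\qquad h=h_n:=T,\qquad g:=\delta_{\{0\}},\qquad g_n:=\delta_{\{Tu_n\}}.$$

The inner mappings are continuous, $(g_n)_n$ b-converges to $g$, and (i)–(iv) hold. The composed functions $g_n\circ h_n=\delta_{\{u_n\}}$ and $g\circ h=\delta_{\{0\}}$ are proper. However, $(0,0)\in\operatorname{Epi}(g\circ h)$ is at distance $1$ from every $\operatorname{Epi}(g_n\circ h_n)$, so the conclusion fails.

The identity map provides such a $T$ in each of the following cases.

- $X=\ell^1$, and $Y$ is the same vector space with the sup norm. Here $X$ is complete.
- $Y$ is an infinite dimensional Banach space, and $X$ is the same vector space with the norm $\|\cdot\|+|\varphi(\cdot)|$, where $\varphi$ is a discontinuous linear form. Here $Y$ is complete.

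We now turn to the convention of [5]. Let $g\bullet h$ be the function equal to $g(h(x))$ on $\operatorname{dom}h$ and to $\sup_Yg$ elsewhere. A nonconstant convex function on $Y$ is unbounded above, so $g\bullet h=g\circ h$ unless $g$ is constant.

**Proposition 3.2.** *Under the assumptions of Theorem 2.3, $(g_n\bullet h_n)_n$ b-converges to $g\bullet h$ if and only if at least one of the following holds:*

*(a) $g$ is not constant;*

*(b) $\operatorname{dom}h$ is dense in $X$;*

*(c) $g_n$ is constant for all large $n$.*

*Proof.* Suppose that $g_n\equiv c_n$ along a subsequence. The epigraphs $Y\times[c_n,+\infty[$ are invariant under translations by $Y\times\{0\}$, hence so is their closed limit $\operatorname{Epi}g$. Thus $g$ is a constant $c$, and $c_n\to c$ along that subsequence.

Consequently, in case (a) the functions $g_n$ are nonconstant for large $n$. The two conventions then agree, and Theorem 2.3 applies.

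Now let $g\equiv c$, so that $g\bullet h\equiv c$. Along the indices for which $g_n$ is constant, if there are infinitely many, $g_n\bullet h_n\equiv c_n$ b-converges to $c$. If (c) fails, infinitely many other indices remain. Along them $g_n\bullet h_n=g_n\circ h_n$, which b-converges to $c+\delta_{\operatorname{dom}h}$ by Theorem 2.3. The b-limit of a sequence of sets is determined exactly up to closure. So this subsequence b-converges to the constant $c$ if and only if $\operatorname{dom}h$ is dense. □

**Example 3.3.** The exceptional case does occur. Take $X=Y=\mathbb R$, $Y_+=\mathbb R_+$, $h=h_n=\delta_{\{0\}}$, $g=0$ and $g_n(y)=y/n$. All the hypotheses of [5, Theorem 2.6] hold, yet $g_n\bullet h_n=\delta_{\{0\}}$ for every $n\geq1$, while $g\bullet h=0$.
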